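# Optimal composition of differential privacy with signed loss distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best privacy guarantee for a composition of $k$ mechanisms with different parameters $(\varepsilon_i,\delta_i)$ is #P-hard to compute. Murtagh and Vadhan (2016) approximated it to accuracy $\eta$ in polynomial time, and later accountants lowered the cost to $\tilde O(k/\eta)$. Here, as in some work on distributional reinforcement learning, we let the accountant store signed measures in place of probability distributions. Composition then becomes a sum, to which each mechanism contributes a few terms. We obtain a randomized algorithm that computes the privacy curve to relative error $\eta$, far into its tail, in time $\tilde O(k+\eta^{-1/2})$. It applies to all mechanisms with a bounded number of outcomes. Both terms are necessary for any accountant that returns a loss distribution.

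## 1 Introduction

A private learning system usually consults its data many times, and must add up the privacy cost of doing so. When all $k$ steps are $(\varepsilon,\delta)$-differentially private with the same parameters, Kairouz et al. (2015) give the exact answer. When the parameters differ, Murtagh and Vadhan (2016) showed that the exact answer is #P-hard to compute, and gave an approximation scheme.

Faster schemes treat the privacy loss as a random variable, round its distribution to a grid, and convolve with the fast Fourier transform (Koskela et al., 2020). For accuracy $\eta$ and a moderate total privacy loss, Gopi et al. (2021) reach time $\tilde O(k^{3/2}/\eta)$. Ghazi et al. (2022) reach $\tilde O(k/\eta)$, the best published bound that we know of. They attribute the remaining factor $k$ to the need to read the input.

Reading the input, however, only forces an additive term $k$. The product arises because these accountants process a whole grid for every mechanism. This leaves two questions: whether $k$ and $\eta$ can be separated, and what the right power of $\eta$ is.

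We answer both with signed measures, which also appear in Bellemare et al. (2019). They study the distribution of a sum of rewards, represented on a grid. They let the stored vector have negative entries and treat its total mass separately, which turns a nonlinear update into a linear one. The privacy loss of a composition is also a sum of random rewards. Once the unit mass of each summand is split off, the remainders can be combined by addition on a shared grid.

The resulting algorithm runs in time $\tilde O(k+\eta^{-1/2})$, which we show to be optimal for producing the curve. Its guarantee is also stronger than that of Murtagh and Vadhan, since it needs no slack in $\varepsilon$.

## 2 Background

We describe a mechanism by the pair $(P_i,Q_i)$ of its output distributions on neighbouring datasets. Its *privacy loss* is $Y_i=\log(P_i(o)/Q_i(o))\in(-\infty,\infty]$, where $o\sim P_i$. In particular $\mathbb E e^{-Y_i}\le1$. The product of $k$ pairs has loss $Y=\sum_iY_i$, with independent terms, and *privacy curve*
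$$\delta(\varepsilon)=\mathbb E\,(1-e^{\varepsilon-Y})_+ .$$
If the pairs dominate the mechanisms, this curve bounds their adaptive composition (Zhu et al., 2022).

The worst $(\varepsilon_i,\delta_i)$-private mechanism has four outcomes:
$$P_i=\Big(\delta_i,\ \tfrac{(1-\delta_i)e^{\varepsilon_i}}{1+e^{\varepsilon_i}},\ \tfrac{1-\delta_i}{1+e^{\varepsilon_i}},\ 0\Big),$$
with $Q_i$ the same vector reversed. Let $\mathrm{OptComp}(\delta_g)$ be the least $\varepsilon\ge0$ such that every composition of $(\varepsilon_i,\delta_i)$-private mechanisms is $(\varepsilon,\delta_g)$-private. It equals the least $\varepsilon\ge0$ at which the curve of these pairs is at most $\delta_g$ (Murtagh and Vadhan, 2016, Theorem 1.5). Their approximation problem asks for $\varepsilon^*$ with
$$\mathrm{OptComp}(\delta_g)\le\varepsilon^*\le\mathrm{OptComp}(e^{-\eta/2}\delta_g)+\eta. \tag{1}$$

### 2.1 Transforms of Distributions

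For a measure $\mu$ with finitely many atoms, write
$$H_\mu(t)=\int(y-t)_+\,d\mu,\qquad \delta_\mu(\varepsilon)=\int(1-e^{\varepsilon-y})_+\,d\mu,\qquad \hat\mu(\omega)=\int e^{\mathrm i\omega y}\,d\mu .$$
The function $H_\mu$ is the *stop-loss transform*. For a probability distribution it is convex, with slopes in $[-1,0]$. Direct integration gives
$$\delta_\mu(\varepsilon)=H_\mu(\varepsilon)-\int_0^\infty H_\mu(\varepsilon+u)e^{-u}\,du, \tag{2}$$
$$H_{\mu*\nu}(t)=\int H_\mu(t-y)\,d\nu(y). \tag{3}$$
We approximate $H$ first, and recover $\delta$ from Eq. 2.

### 2.2 Approximation in the Accounting Setting

The Cramér projection of distributional reinforcement learning divides each atom between its two neighbours on a grid, preserving the mean (Rowland et al., 2018). Equivalently, it interpolates $H_\mu$ linearly. The discretization of Doroshenko et al. (2022) does the same to $\delta_\mu$, viewed as a function of $e^\varepsilon$.

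Gopi et al. and Ghazi et al. allow an error $\eta$ in the argument $\varepsilon$, and a very small additive error $\beta$ in $\delta$. We allow a relative error $\eta$ in $\delta$, and the same additive error. Either guarantee solves problem (1), on which we compare running times.

Other fast methods address different questions. The Edgeworth accountant (Wang et al., 2022) takes linear time, but its error is set by the instance. Feldman and Shenfeld (2026) observe square-root growth in the inverse accuracy for a multiscale accountant for random allocation.

Throughout, each mechanism has at most $q$ outcomes, where $q$ is a constant. We take $\eta,\beta\in(0,1/2]$, and want the curve on $[0,R]$ for some $R\ge1$. The notation $\tilde O$ hides a polynomial in $R+\log(k/\eta\beta)$ whose degree depends on $q$. As in earlier work, we count operations on real numbers. These include elementary functions and uniform random draws.

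## 3 Generalizing the Loss Distribution

The three transforms above are linear in $\mu$, so they remain meaningful for signed and complex measures. We use this freedom in three steps:

1. We separate the unit mass of each loss distribution from a signed remainder, and express a composition through sums of powers of the remainders.
2. We store these sums on short circular grids, using a projection with negative weights.
3. We read the stop-loss transform from the grids, and return to a proper distribution only $\tilde O(1)$ times.

Write $[x]$ for the unit point mass at $x$. Shift the $i$-th variable so that its most likely value is $0$, and write its law as $[0]+\upsilon_i$. The signed measure $\upsilon_i$ has mass zero. The objects we store are the power sums
$$\Gamma_j=\sum_{i}\upsilon_i^{*j},\qquad j=1,2,\dots \tag{4}$$
A mechanism adds at most $(j+1)^{q-1}$ atoms to $\Gamma_j$, whatever the other mechanisms are.

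To place an atom $x$ on the grid $h\mathbb Z$, let $x_s=h\lfloor x/h\rfloor+sh$ for $0\le s<d$, and set
$$\Pi_d[x]=\sum_{s<d}\Big(\prod_{s'\ne s}\frac{x-x_{s'}}{x_s-x_{s'}}\Big)[x_s]. \tag{5}$$
For $d=2$ this is the Cramér projection, which preserves mass and expectation. Larger $d$ preserves all moments of order below $d$, at the price of negative weights.

## 4 Analysis

We first study the cost of working with these measures, and then the accuracy of the curve that they produce. All proofs are given in the appendix.

Let $B$ be the least even integer above $C_0\log(k/\eta\beta)$, and put $\kappa=2^{-B}$ and $\tau=2^{-B/2}$. We call a quantity *negligible*, written $\mathrm{negl}$, if it is at most $\kappa(kB/\eta)^C$ with $C$ depending only on $q$. The constant $C_0$ is chosen last. It is taken large enough that every negligible quantity below is at most $\tau/10$, and every quantity of size $\tilde O(\tau)$ is at most $\beta$.

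A *progression of length $N$* is a set of frequencies $\{l\omega: l\in\mathbb Z,\ |l|\le N\}$.

### 4.1 Computational properties

#### 4.1.1 Cost of the projection

**Lemma 1 (Signed projection).** *Let $\zeta\in(0,1/2)$.*

*(a) Suppose a complex measure has $n$ atoms and total variation $V$. Its Fourier transform on a progression of length $N$ can be computed to within $\zeta V$ in time $(n+N)\,\mathrm{polylog}(N/\zeta)$.*

*(b) After $N\,\mathrm{polylog}(N/\zeta)$ preprocessing, a sum $\sum_{|l|\le N}c_le^{\mathrm il\omega t}$ can be evaluated at any $t$, to within $\zeta\sum|c_l|$, in time $\mathrm{polylog}(N/\zeta)$.*

This is a known form of the nonuniform Fourier transform (Press and Rybicki, 1989; Dutt and Rokhlin, 1993). Its value for us is that very high precision costs only logarithmic factors.

#### 4.1.2 Composition as a sum

**Lemma 2 (Additive composition).** *Consider $k$ distributions, each with at most $q$ atoms $a_{ir}$ of probabilities $p_{ir}$. Let $z_{ir}$ be complex numbers of modulus one. On any progression of length $N\le1/\kappa$, the function*
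$$\varphi(\omega)=\prod_i\sum_rp_{ir}z_{ir}e^{\mathrm i\omega a_{ir}}$$
*can be computed to within $\kappa$ in time $\tilde O(k+N)$.*

Direct evaluation would take time $kN$. The saving comes from a dichotomy: at each frequency, either $\varphi$ is tiny or it is determined to high precision by the first $O(B)$ power sums.

Signed expansions of this kind appear in actuarial mathematics (Kornya, 1983), and Jin and Wu (2019) use power sums for subset sum. Our error bound uses the regularized product from the theory of determinants (Simon, 1977). It does not require the less likely outcomes to be rare.

### 4.2 Approximation of the curve

#### 4.2.1 Reading from short grids

**Lemma 3 (Reading the stop-loss transform).** *Let $\lambda$ be a nonnegative measure on $[0,1]$ of mass at most one. Suppose all but a negligible part of it lies in a known interval $I$ of length $w$, and let $2\le M=\tilde O(\eta^{-1/2})$.*

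*Given $\hat\lambda$ to within $O(\kappa)$ on $\tilde O(1)$ randomly chosen progressions of length $\tilde O(M)$, we can build an estimate of $H_\lambda$ in time $\tilde O(M)$. Each evaluation takes time $\tilde O(1)$. For each $t\in[0,1]$, with probability at least $1-\kappa$, its error is at most*
$$C\,\frac{w\,\lambda(\mathbb R)}{M^2}\,\mathbf 1\{t\le\max I\}+\mathrm{negl}.$$

An ordinary grid of $M$ points can incur error $1/M$, because of the kink in $(y-t)_+$. We resolve the kink on finer grids that wrap around with random periods. Random aliasing of this kind is used in sparse Fourier transforms (Hassanieh et al., 2012) and in randomized quadrature (Krieg and Novak, 2017).

#### 4.2.2 Return to a proper distribution

**Lemma 4 (Projection from approximate values).** *Let $\lambda$ be a distribution on $[0,A]$ with $0<A\le1$, and let $\rho\in(0,1]$. Suppose that $H_\lambda\le U\le(1+\rho)H_\lambda+\tau$ on the grid $\{0,\tau A,2\tau A,\dots,A\}$.*

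*With $\tilde O(\rho^{-1/2})$ operations and evaluations of $U$, we can find a distribution $\lambda'$ on $\tilde O(\rho^{-1/2})$ points of this grid such that, on all of $\mathbb R$,*
$$H_\lambda\le H_{\lambda'}\le(1+56\rho)H_\lambda+56\tau .$$

With exact values, $\lambda'$ is a Cramér projection onto an adaptive support. The square-root rate for approximating convex functions is classical (Rote, 1992).

#### 4.2.3 Accuracy in the tail

The error in Lemma 3 is proportional to the mass of $\lambda$. Privacy guarantees concern tails of much smaller mass, so we cannot apply the lemma to the whole composition at once. We instead divide the variables into a few blocks. Whatever a block does, the variables before it can imitate with comparable probability.

Let $X_1,\dots,X_k$ be independent and nonnegative, each with at most $q$ values, and with $\sum_i\max X_i\le1$. For a set $S$ of indices write $X_S=\sum_{i\in S}X_i$.

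**Lemma 5 (Blocks).** *Suppose that no $X_i$ is constant, all values are multiples of $\kappa$, and all atoms have probability at least $\kappa$. In time $\tilde O(k)$ we can partition the indices into blocks $S_1,\dots,S_J$ with $J=\tilde O(1)$, and describe the law of each $X_{S_j}$ as a sum of $\tilde O(1)$ nonnegative pieces.*

*Let $H_j$ be the stop-loss transform of $X_{S_1\cup\dots\cup S_j}$. Each piece $\nu$ of block $j$ comes with numbers $x$ and $\ell\ge0$ such that:*

*(a) all but a negligible part of $\nu$ lies in $[x-2\ell,\,x-\ell]$;*

*(b) $\nu(\mathbb R)\,H_{j-1}(t-x)\le4H_j(t)+\mathrm{negl}$ for all $t\in[0,1]$;*

*(c) $\hat\nu$ can be computed to within $\kappa$ on any progression of length $N\le1/\kappa$, in time $\tilde O(k+N)$.*

Property (b) turns the additive error of Lemma 3 into a relative one. Adding the blocks one at a time gives the following result.

**Theorem 1 (Sums of independent variables).** *Let $H$ be the stop-loss transform of $\sum_iX_i$. A randomized algorithm running in time $\tilde O(k+\eta^{-1/2})$ returns a distribution $\mu$ with $\tilde O(\eta^{-1/2})$ atoms such that, with probability at least $1-\beta$,*
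$$|H_\mu(t)-H(t)|\le\eta H(t)+\beta\qquad\text{for all }t\in\mathbb R .$$

### 4.3 Optimal composition

#### 4.3.1 Bound on the running time

Our main result follows from Theorem 1 and Eq. 2.

**Theorem 2 (Privacy curve of a composition).** *Given $k$ pairs with at most $q$ outcomes each, a randomized algorithm running in time $\tilde O(k+\eta^{-1/2})$ returns a distribution $\mu$ with $\tilde O(\eta^{-1/2})$ atoms such that, with probability at least $1-\beta$,*
$$|\delta_\mu(\varepsilon)-\delta(\varepsilon)|\le\eta\,\delta(\varepsilon)+\beta\qquad\text{for all }\varepsilon\in[0,R].$$

The pairs are otherwise arbitrary. Their losses may be very unequal, heavily skewed or infinite. Since $\beta$ enters the running time only through its logarithm, the error stays relative at the small values of $\delta$ used in practice.

**Corollary 1 (Optimal composition).** *Let $\delta_g\in(0,1)$, $\beta\le\eta\delta_g/16$ and $R\ge\mathrm{OptComp}(e^{-\eta}\delta_g)$. In time $\tilde O(k+\eta^{-1/2})$ we can compute $\varepsilon^*$ such that, with probability at least $1-\beta$,*
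$$\mathrm{OptComp}(\delta_g)\le\varepsilon^*\le\mathrm{OptComp}(e^{-\eta}\delta_g).$$

With $\eta/2$ in place of $\eta$, this solves problem (1) without its additive slack. The time is nearly linear in $k$ for every accuracy down to $\eta=k^{-2}$, where the bound $\tilde O(k/\eta)$ is cubic.

Theorem 2 also covers the total variation distance between two product distributions, which is $\delta(0)$. This distance is at least the largest distance $v$ between corresponding marginals. Taking $\beta=\eta v$ therefore gives relative error $2\eta$ in time $(k+\eta^{-1/2})\,\mathrm{polylog}(k/\eta v)$. For comparison, Feng et al. (2024) give a deterministic algorithm with time $\tilde O(k^2/\eta)$, and Anand et al. (2026) give a Monte Carlo algorithm that takes linear time at fixed accuracy. Unlike ours, both handle large alphabets.

#### 4.3.2 A matching lower bound

**Theorem 3 (Both terms are necessary).** *Let $\beta\le\eta\le1/10$ and $k\ge\log_2(1/\eta)$. Suppose an algorithm meets the accuracy guarantee of Theorem 2 for the worst-case $(\varepsilon_i,0)$-private pairs. Then it reads $\Omega(k)$ parameters on some input, and outputs at least $\lfloor\eta^{-1/2}/40\rfloor$ atoms on some input.*

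Producing the optimal composition curve as a loss distribution thus takes time $\tilde\Theta(k+\eta^{-1/2})$.

## 5 Discussion and Conclusion

Our accountant begins and ends with probability distributions, and gains its speed by giving up positivity in between. Signed remainders make composition additive, and the signed projection lets each mechanism touch only a few grid points.

The result is asymptotic. The hidden polynomial has high degree, and we have not implemented the algorithm. It is also randomized, so a reported guarantee may fail with probability $\beta$.

Two questions remain. The lower bound $\eta^{-1/2}$ concerns the whole curve, and a single value of $\mathrm{OptComp}$ might be cheaper. Our bound also needs $q$ to be constant, because the number of atoms in Eq. 4 grows exponentially with $q$. Mechanisms with continuous losses, such as the subsampled Gaussian, would need another way to represent these powers.

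## Appendix

### Cost of the projection

*Proof of Lemma 1.* Rescale so that $\omega=1$. Let $G$ be the power of two in $[32N,64N)$, and let $h=2\pi/G$, so that $Nh\le1/4$. The nodes in Eq. 5 satisfy $\prod_s|x-x_s|\le h^d(d-1)!$. Apply the Lagrange remainder formula to the real and imaginary parts of $e^{\mathrm ilx}$. For $|l|\le N$ it gives
$$\big|e^{\mathrm ilx}-\widehat{\Pi_d[x]}(l)\big|\le2(Nh)^d\le\zeta,\qquad d=\lceil\log_2(2/\zeta)\rceil .$$

For (a), project every atom, reduce the grid modulo $2\pi$, and apply one fast Fourier transform of size $G$. For (b), evaluate the sum on the grid by one fast Fourier transform, and interpolate with the weights of Eq. 5. ∎

### Composition as a sum

*Proof of Lemma 2.* Let $r=0$ index the most likely atom, so that $p_{i0}\ge1/q$. After factoring out one complex exponential, we may assume that $a_{i0}=0$ and $z_{i0}=1$. Put
$$\xi_{ir}=z_{ir}e^{\mathrm i\omega a_{ir}},\qquad u_i=\sum_rp_{ir}(\xi_{ir}-1),\qquad \pi_j=\sum_iu_i^j .$$
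Then $\varphi=\prod_i(1+u_i)$. The function $\pi_j$ is the Fourier transform of $\Gamma_j$, formed with $\upsilon_i=\sum_rp_{ir}z_{ir}[a_{ir}]-[0]$. This measure has at most $k(j+1)^{q-1}$ atoms and total variation at most $k2^j$.

Let $d=11qB$. By Lemma 1, we can compute $\pi_1,\dots,\pi_d$ on the progression to within any $\zeta=2^{-\tilde O(1)}$, in time $\tilde O(k+N)$. It remains to recover $\varphi$ at one frequency in time $\tilde O(1)$.

**Frequencies where $\varphi$ is small.** Let $s_i=\sum_rp_{ir}|\xi_{ir}-1|^2=-2\,\mathrm{Re}\,u_i$, and $s=\sum_is_i=-2\,\mathrm{Re}\,\pi_1$. Jensen's inequality gives $|u_i|^2\le s_i$. Moreover,
$$1-|1+u_i|^2=\sum_{r<r'}p_{ir}p_{ir'}|\xi_{ir}-\xi_{ir'}|^2\ge s_i/q .$$
Hence $|\varphi|\le e^{-s/2q}$. If the computed value of $s$ exceeds $2qB+1$, we output $0$, with error at most $\kappa$.

**The other frequencies.** Now $s\le3qB$. Define the entire function
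$$E(z)=\prod_i(1+zu_i)e^{-zu_i}=\sum_{n\ge0}E_nz^n ,$$
so that $\varphi=e^{\pi_1}E(1)$ with $|e^{\pi_1}|\le1$. Since $|1+x|^2\le\exp(2\,\mathrm{Re}\,x+|x|^2)$ for complex $x$, we have $|E(z)|\le e^{|z|^2s/2}$. Cauchy's estimate on $|z|=2$ gives $|E_n|\le e^{6qB}2^{-n}$. The terms with $n>d$ therefore sum to at most $\kappa/2$.

Taking the logarithmic derivative of $E$ near $0$ gives
$$E_0=1,\qquad nE_n=\sum_{j=2}^n(-1)^{j-1}\pi_jE_{n-j}.$$
For $j\ge2$ we have $|\pi_j|\le2^{j-2}s$. Thus $\pi_j$ and its computed value have modulus at most $T^j$, where $T=4qB$. By induction, $E_n$ and its computed value have modulus at most $T^n$, and differ by at most $n\zeta T^n$.

The computed value of $e^{\pi_1}\sum_{n\le d}E_n$ is then off by $O(d^2T^d\zeta)$. This is at most $\kappa/2$ for some $\zeta=2^{-O(B\log B)}$. ∎

### Reading from short grids

The proof of Lemma 3 rests on a random expansion of $x_+$.

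**Lemma 6 (Random expansion).** *For $M\ge2$ we can sample, in time $\tilde O(M)$, a function*
$$g(x)=\sum_{j=0}^{\lceil\log_2M\rceil}\ \sum_{|l|\le N}c_{jl}e^{\mathrm il\omega_jx}$$
*with $N=O(M\sqrt{\log M})$ and $\sum|c_{jl}|=O(M^3)$, such that $\mathbb E|g(x)-x_+|=O(M^{-2})$ for every $x\in[-1,1]$.*

*Proof.* Let $K(x)=\max(0,\min(x,2-x))$, which equals $x_+$ on $[-1,1]$. Let $h_j=2^{-j}/M$, and let $K_j$ be the convolution of $K$ with a centred Gaussian of standard deviation $h_j$.

Since $K$ is 1-Lipschitz, the last $K_j$ is uniformly within $M^{-2}$ of $K$. Since $K''$ is a measure of total variation $4$, we have $\|K(\cdot+u)+K(\cdot-u)-2K\|_1\le4u^2$, and so $\|K_j-K\|_1\le2h_j^2$. Put $\psi_0=K_0$ and $\psi_j=K_j-K_{j-1}$. These functions sum to the last $K_j$, and $\|\psi_j\|_1\le10h_j^2$ for $j\ge1$.

Replace each $\psi_j$ by its periodization $\sum_{n\in\mathbb Z}\psi_j(x+n\Lambda_j)$. Take $\Lambda_0=4$. For $|x|\le1$, the point $x+4n$ is at distance at least $|n|$ from $[0,2]$. The terms with $n\ne0$ thus contribute at most $\sum_{n\ne0}2e^{-M^2n^2/2}=O(M^{-2})$.

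For $j\ge1$, draw $\Lambda_j$ uniformly from $[Mh_j,2Mh_j]$. Substituting $y=n\Lambda_j$,
$$\mathbb E\sum_{n\ne0}|\psi_j(x+n\Lambda_j)|=\frac1{Mh_j}\int|\psi_j(x+y)|\sum_{n:\ y/n\in[Mh_j,2Mh_j]}\frac1{|n|}\,dy\le\frac{20h_j}{M}.$$
Here we used that the reciprocals of the positive integers in an interval $[a,2a]$ sum to at most $2$. Summed over $j\ge1$, these errors are at most $20M^{-2}$.

Finally, expand each periodization in its Fourier series, with $\omega_j=2\pi/\Lambda_j$. The coefficients $c_{jl}=\hat\psi_j(-l\omega_j)/\Lambda_j$ have a closed form. Since $\|K\|_1=1$, $\Lambda_j\ge1/(2M)$ and $h_j\omega_j\ge1/M$,
$$|c_{jl}|\le2Me^{-l^2/2M^2}.$$
This bounds $\sum|c_{jl}|$, and shows that truncating at $N=\lceil4M\sqrt{\log M}\rceil$ costs $O(M^{-2})$. ∎

*Proof of Lemma 3.* Intersect $I$ with $[0,1]$, which can only strengthen the claim. If the intersection is empty, output $0$. For $t\ge\max I$, also output $0$. In both cases the error is negligible.

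For the other $t\in I$, use
$$w\int g\Big(\frac{y-t}{w}\Big)d\lambda(y)=w\sum_{j,l}c_{jl}\,\hat\lambda(l\omega_j/w)\,e^{-\mathrm il\omega_jt/w},$$
evaluated by Lemma 1(b). By Lemma 6, the part of $\lambda$ inside $I$ contributes expected error $O(w\lambda(\mathbb R)M^{-2})$. The part outside $I$ and the numerical errors contribute a negligible amount, because $\sum|c_{jl}|=O(M^3)$.

For $t<\min I$, add $(\min I-t)\hat\lambda(0)$ to the estimate at $\min I$. This changes the error by a negligible amount.

By Markov's inequality, the claimed bound holds with probability at least $3/4$. The median of $O(B)$ independent copies satisfies it with probability at least $1-\kappa$. ∎

### Return to a proper distribution

*Proof of Lemma 4.* Write $H=H_\lambda$, and bisect $[0,A]$ recursively. Stop at an interval $[u,v]$ with midpoint $c$ if $v-u=\tau A$, or if both
$$U(u)\le4U(v)+2\tau\qquad\text{and}\qquad U(u)+U(v)-2U(c)\le4\rho U(u)+4\tau. \tag{6}$$
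Let $D=H(u)+H(v)-2H(c)$. It differs from the same expression in $U$ by at most $2\rho H(u)+2\tau$.

**Accuracy.** By convexity, the chord of $H$ exceeds $H$ by at most $D$ on $[u,v]$. If Eq. 6 holds, the chord of $U$ therefore exceeds $H$ by at most $7\rho U(u)+7\tau$. Also $U(u)\le8H(t)+6\tau$ for $t\in[u,v]$. So the chord of $U$ is at most $(1+56\rho)H+56\tau$. The same bound holds on intervals of length $\tau A$, because $H$ is 1-Lipschitz.

Let $f$ be the largest convex function on $\mathbb R$ that has slopes in $[-1,0]$, is at most $U$ at all endpoints, and is at most $0$ at $A$. It is found by computing a convex hull. Since $H$ has these properties, $f\ge H$.

The function $f$ is piecewise linear with vertices among the endpoints. It has slope $-1$ left of $0$, and vanishes right of $A$. Hence $f=H_{\lambda'}$ for a distribution $\lambda'$ on the endpoints. On $[0,A]$ it lies below the chords of $U$, and left of $0$ the difference $f-H$ is constant. This proves the inequalities.

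**Size.** There are $O(B)$ depths of recursion. Fix one of them. An interval that violates the first test has $H(u)+\tau/2>2(H(v)+\tau/2)$. By monotonicity there are $O(B)$ such intervals.

An interval that violates the second test has $D>2\rho(H(u)+\tau)$. Sort these intervals into $O(B)$ groups, according to the power of two $F$ with $F/2<H(u)+\tau\le F$. Within a group, $D>\rho F$.

Now $D$ is the decrease of $H$ over the left half of the interval minus its decrease over the right half. By convexity, $H$ therefore decreases by more than $n\rho F$ over the $n$-th interval of the group, counted from the right. These decreases sum to at most $F$. The group thus has at most $\sqrt{2/\rho}$ members. ∎

### Accuracy in the tail

We compare tail probabilities by changing one variable at a time.

**Lemma 7 (Switching).** *Let $I\subseteq T$. Suppose each $X_i$ with $i\in I$ has two values $v_i$ and $v_i'\ge v_i+g$, both of probability at least $c_i>0$. Put*
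$$V=\sum_{i\in I}c_i\frac{\mathbf 1\{X_i=v_i\}}{\Pr(X_i=v_i)},\qquad V'=\sum_{i\in I}c_i\frac{\mathbf 1\{X_i=v'_i\}}{\Pr(X_i=v'_i)} .$$
*Both are sums of independent $[0,1]$-valued variables, both have mean $\sum_ic_i$, and for every $y$,*
$$\mathbb E\big[V\,\mathbf 1\{X_T\ge y\}\big]\le\mathbb E\big[V'\,\mathbf 1\{X_T\ge y+g\}\big].$$

*Proof.* By independence, the $i$-th term on the left is $c_i\Pr(X_{T\setminus\{i\}}\ge y-v_i)$. The $i$-th term on the right is $c_i\Pr(X_{T\setminus\{i\}}\ge y+g-v_i')$, which is no smaller. The other claims are immediate. ∎

*Proof of Lemma 5.* For each piece $\nu$ of a block $S$, we will find a set $T$ of indices from earlier blocks such that
$$\nu(\mathbb R)\Pr(X_T\ge y-x)\le4\Pr(X_T+X_S\ge y)+\mathrm{negl}\qquad\text{for all }y. \tag{7}$$
By independence, Eq. 7 remains true when $T$ is enlarged to all earlier indices. We will have $|x|=\tilde O(k)$, and the left side vanishes for $y>1+|x|$. Integrating over $y\in[t,1+|x|]$ then gives (b).

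Properties (a) and (c) and Eq. 7 are unchanged if we shift the variables and adjust $x$. So assume that the most likely value of each $X_i$ is $0$. Call its other values $a_{ir}$ *jumps*, and let $p_{ir}$ be their probabilities.

**The blocks.** The *type* of a variable records its number of jumps and, for each $r$, the powers of two $p_r$ and $b_r$ with
$$p_{ir}\in(p_r/2,p_r],\qquad |a_{ir}|\in(b_r/2,b_r].$$
There are $\tilde O(1)$ types, and we treat them one after another.

Order the variables of a type by cycling through $r$, each time selecting the remaining variable with the largest $a_{ir}$. For $n\ge q^2$ and each $r$, at least $n/q$ of the first $n$ variables then have an $r$-th jump at least as large as that of every later variable.

Let $\gamma=B^{-9}$. Each of the first $B^9$ variables forms its own block. Its pieces are its atoms, with $x$ the location of the atom and $\ell=0$. Properties (a) and (c) and Eq. 7 are immediate for these blocks.

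Afterwards, let $T$ consist of the $n$ variables of this type placed so far. Take the next $\lfloor\gamma n\rfloor$ variables, or all that remain, as a batch. Let $x_r$ be the maximum of $0$ and the $r$-th jumps in the batch. Divide the batch into $\tilde O(1)$ blocks so that, within a block and for every $r$,
$$x_r-a_{ir}\in[\ell_r,2\ell_r],$$
where $\ell_r$ is zero or a power of two. There are $O(\gamma^{-1}\log k)$ batches of each type, so $J=\tilde O(1)$.

**The pieces.** Fix a block $S$ of this batch. Call $r$ *frequent* if $np_r\ge B^8$, and *rare* otherwise. Let
$$\sigma^2=n\sum_{r\text{ frequent}}p_rb_r^2,\qquad \Delta=\sigma/B^2 .$$
Let $Z$ be the sum of the frequent jumps that occur in $S$, and let $z=\mathbb EZ$. The variance of $Z$ is at most $\gamma\sigma^2$, and each frequent jump has size at most $\sigma/B^4$. By Bernstein's inequality, $|Z-z|\le\Delta$ except with negligible probability.

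For rare $r$, let $N_r$ be the number of $r$-th jumps that occur in $S$, and put $\alpha_r=\gamma np_r\le1/B$. A union bound gives $\Pr(N_r\ge B)\le\alpha_r^B\le\kappa$.

For each vector $(m_r)_{r\text{ rare}}$ with entries in $\{0,\dots,B-1\}$, let $\nu$ be the law of $X_S$ restricted to the event that $N_r\equiv m_r\pmod B$ for all rare $r$. These pieces sum to the law of $X_S$. Another union bound gives
$$\nu(\mathbb R)\le\prod_{r\text{ rare}}\alpha_r^{m_r}+\mathrm{negl}. \tag{8}$$
Set
$$x=z+3\Delta+\sum_{r\text{ rare}}m_rx_r,\qquad \ell=2\Delta+\sum_{r\text{ rare}}m_r\ell_r .$$
If $|Z-z|\le\Delta$ and $N_r=m_r$ for all rare $r$, then $X_S\in[x-2\ell,x-\ell]$. This proves (a).

For (c), note that $\hat\nu(\omega)$ is the average of
$$\prod_{r\text{ rare}}z_r^{-m_r}\cdot\mathbb E\Big[e^{\mathrm i\omega X_S}\prod_{r\text{ rare}}z_r^{N_r}\Big]$$
over all choices of $B$-th roots of unity $z_r$. Each of these $\tilde O(1)$ expectations has the form treated in Lemma 2.

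**Imitating a rare jump.** We claim that, for rare $r$ and all $y$,
$$\alpha_r\Pr(X_T\ge y)\le\Pr(X_T\ge y+x_r)+\mathrm{negl}. \tag{9}$$
This is clear if $x_r=0$. Otherwise, let $I\subseteq T$ consist of at least $n/q$ variables with $a_{ir}\ge x_r$. Apply Lemma 7 with $v_i=0$, $v_i'=a_{ir}$, $c_i=p_{ir}$ and $g=x_r$.

The variable $V$ is at least $p_r/2$ times the number of $i\in I$ with $X_i=0$, and this number has mean at least $n/q^2$. The variable $V'$ has mean at most $B^8$. By Chernoff's bounds, $V\ge np_r/4q^2$ and $V'\le3B^8$ except with negligible probability. Since always $V'\le k$, it follows that
$$np_r\Pr(X_T\ge y)\le12q^2B^8\Pr(X_T\ge y+x_r)+\mathrm{negl}.$$
Multiplying by $\gamma$ gives Eq. 9, as $B\ge12q^2$.

**Imitating the frequent jumps.** We also claim that, for all $y$,
$$\Pr(X_T\ge y)\le2\Pr(X_T\ge y+4\Delta)+\mathrm{negl}. \tag{10}$$
This is clear if no $r$ is frequent. Otherwise, take the frequent $r$ that maximizes $p_rb_r^2$, and let $\theta=\sum_{i\in T}p_{ir}$. Then $\theta\ge B^8/2$ and $\sigma^2\le2q\theta b_r^2$.

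Apply Lemma 7 with $I=T$, $\{v_i,v_i'\}=\{0,a_{ir}\}$, $c_i=p_{ir}$ and $g=b_r/2$. Both $V$ and $V'$ are within $B\sqrt\theta$ of $\theta$, except with negligible probability. Hence
$$\Pr(X_T\ge y)\le\big(1+3B/\sqrt\theta\big)\Pr(X_T\ge y+b_r/2)+\mathrm{negl}.$$
Iterate this $\lceil8\Delta/b_r\rceil\le1+8\sqrt{2q\theta}/B^2$ times. The accumulated factor is at most $\exp(3B/\sqrt\theta+24\sqrt{2q}/B)\le2$, which proves Eq. 10.

**Conclusion.** Apply Eq. 8, then Eq. 9 $m_r$ times for each rare $r$, and then Eq. 10. This gives
$$\nu(\mathbb R)\Pr(X_T\ge y-x)\le2\Pr(X_T\ge y-z+\Delta)+\mathrm{negl}.$$
With probability at least $1-q/B-\mathrm{negl}\ge1/2$, no rare jump occurs in $S$ and $Z\ge z-\Delta$. In that case $X_S\ge z-\Delta$. Since $X_S$ and $X_T$ are independent, Eq. 7 follows. ∎

*Proof of Theorem 1.* Round all values down to multiples of $\kappa$. Move each atom of probability below $\kappa$ to the most likely value of its variable. These steps change $H$ by a negligible amount. Absorb constant variables into a shift, and apply Lemma 5.

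Let $\rho=\eta/(112J)$, and let $A_j$ be the largest possible sum of the first $j$ blocks. Starting from $\mu_0=[0]$, we construct distributions $\mu_j$ on $[0,A_j]$, each with $\tilde O(\eta^{-1/2})$ atoms, such that
$$H_j\le H_{\mu_j}\le(1+56\rho)^j(H_j+56j\tau). \tag{11}$$
The right side is at most $(1+\eta)H_j+112J\tau$. For $j=J$ this gives the theorem. It is also at most $2H_j+\tau/\rho$.

Suppose that $\mu=\mu_{j-1}$ has been constructed. Let $\bar\mu$ be its convolution with the law of $X_{S_j}$. By Eq. 3,
$$H_j\le H_{\bar\mu}\le(1+56\rho)^{j-1}\big(H_j+56(j-1)\tau\big).$$
Applying Lemma 4 to $\bar\mu$ therefore yields Eq. 11. It remains to supply the function $U$ that the lemma requires.

**Slicing $\mu$.** Ignore the atoms $y$ with $\mu[y,\infty)\le\kappa$, whose total mass is at most $\kappa$. Group the others by the integer $a$ with $\mu[y,\infty)\in(2^{-a-1},2^{-a}]$. If $x'$ is the largest atom of a group, the group has mass at most $2\mu[x',\infty)$.

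Divide each group into slices contained in intervals $[x'-2\ell',x'-\ell']$, where $\ell'$ is zero or a power of two. Since $\mu$ lies on a uniform grid of $1+1/\tau$ points, there are $O(B^2)$ slices.

**One slice and one piece.** Let $\lambda$ be the convolution of a slice with a piece $\nu$ of block $j$, and let $w=\ell+\ell'$. By (a), all but a negligible part of $\lambda$ lies in
$$I=[x+x'-2w,\ x+x'-w].$$
Its Fourier transform is the product of two factors, computed by Lemma 1 and by (c). So Lemma 3 applies, at cost $\tilde O(k+\eta^{-1/2}+M)$.

For $t\in[0,1]$ with $t\le\max I$, we have $H_\mu(t-x)\ge H_\mu(x'-w)\ge w\,\mu[x',\infty)$. Using Eq. 11 and then (b),
$$w\lambda(\mathbb R)\le2\nu(\mathbb R)H_\mu(t-x)\le4\nu(\mathbb R)H_{j-1}(t-x)+\frac{2\tau}\rho\le16H_{\bar\mu}(t)+\frac{3\tau}\rho .$$

**Summing the estimates.** Choose $M=\tilde O(\eta^{-1/2})$ so that $C/M^2$, multiplied by the number of slice–piece pairs, is at most $\rho/48$. Let $\tilde H$ be the sum of the estimates over all pairs. Then
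$$|\tilde H-H_{\bar\mu}|\le(\rho H_{\bar\mu}+\tau)/3$$
on the whole grid of Lemma 4, except with probability $\tilde O(\kappa/\tau)=\tilde O(\tau)$. The function $U=(\tilde H+\tau/3)/(1-\rho/3)$ meets the hypothesis of that lemma, and each evaluation takes time $\tilde O(1)$.

There are $J=\tilde O(1)$ steps, each using fresh randomness and time $\tilde O(k+\eta^{-1/2})$. We abort if a failed estimate makes a step exceed this time. The total failure probability is $\tilde O(\tau)\le\beta$. ∎

### Bound on the running time

*Proof of Theorem 2.* Let $A=2R+2\log(k/\eta\beta)+10$. Let $Y_i'$ be $Y_i$ clipped to $[-A,A]$, and let $Y'=\sum_iY_i'$. Write $\delta'$ and $H$ for the privacy curve and the stop-loss transform of $Y'$.

**Clipping.** We have $\mathbb Ee^{-Y_i'}\le1+e^{-A}$. By Markov's inequality,
$$\Pr(Y_i<-A)\le e^{-A},\qquad \Pr(Y'-Y_i'<-A/2)\le3e^{-A/2}.$$
Outside these $2k$ events, either $Y=Y'$ or $Y\ge Y'\ge A/2$. On $[0,R]$ we therefore have
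$$|\delta-\delta'|\le4ke^{-A/2}+e^{R-A/2}\le\beta/8 .$$

**The range of $Y'$.** Let $m=\mathbb EY'$. For $y\le A$ we have $e^{-y}-1+y\ge y^2/(2+A)$. Taking expectations and summing over $i$ gives $\mathrm{Var}\,Y'\le(2+A)(m+1)$. Bernstein's inequality then yields
$$\Pr(|Y'-m|\ge u)\le2e^{-u/7A}\qquad\text{for }u\ge(m+1)/2 .$$

If $m\ge16A^2$, then $Y'\ge A$ except with probability $2e^{-A}$. In this case $[A]$ is a valid output.

Otherwise, let $W=32A^2$. For $y\ge W$ we have $\Pr(Y'\ge y)\le2e^{-y/14A}$, so $\mathbb E(Y'-W)_+\le\beta$. Since $\min(x,W)\le(1+W)(1-e^{-x})$ for $x\ge0$,
$$H(\varepsilon)\le(1+W)\,\delta'(\varepsilon)+\beta\qquad\text{for }\varepsilon\ge0 .$$

**Applying Theorem 1.** Use the variables $(Y_i'+A)/2kA$, with relative error $\eta'=\eta/(2+2W)$ and additive error $\beta/16kA$. Undoing the affine map gives a distribution $\mu$ with $|H_\mu-H|\le\eta'H+\beta/8$. By Eq. 2 and the monotonicity of $H$,
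$$|\delta_\mu(\varepsilon)-\delta'(\varepsilon)|\le2\eta'H(\varepsilon)+\beta/4\le\eta\,\delta'(\varepsilon)+\beta/2 .$$
Adding the clipping error proves the claim. Since $W=\tilde O(1)$, the running time is as stated. ∎

*Proof of Corollary 1.* Apply Theorem 2 to the four-outcome pairs of Section 2, with relative error $\eta/8$. The function $U=(\delta_\mu+\beta)/(1-\eta/8)$ satisfies
$$\delta\le U\le(1+3\eta/8)\,\delta+3\beta\qquad\text{on }[0,R].$$
At $\varepsilon=\mathrm{OptComp}(e^{-\eta}\delta_g)$ this gives $U(\varepsilon)\le(e^{-5\eta/8}+3\eta/16)\,\delta_g\le\delta_g$.

Let $\varepsilon^*$ be the least $\varepsilon\ge0$ with $U(\varepsilon)\le\delta_g$. It satisfies both inequalities. Since $U$ is piecewise linear in $e^\varepsilon$, one pass over the sorted atoms finds it. ∎

### A matching lower bound

*Proof of Theorem 3.* If every $\varepsilon_i$ is zero, then $\delta(0)=0$. If a single one is changed to $1$, then $\delta(0)=\tanh(1/2)>0.46$. The guarantee distinguishes these cases with probability at least $9/10$. Detecting one nonzero entry at an unknown position requires $\Omega(k)$ reads.

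For the second claim, let $\varepsilon_i=2^{-i}$ and $m=\lfloor\eta^{-1/2}/40\rfloor$. We may assume that $m\ge1$, and we have $2^k\ge16m$. The loss $Y$ takes $2^k$ values in $(-1,1)$, spaced by $2^{1-k}$. Under $Q=\prod_iQ_i$, each has probability at least $2^{-k}/e$. As a function of $s=e^\varepsilon$, the privacy curve is
$$f(s)=\mathbb E_Q(e^Y-s)_+ .$$

Divide $[1,2]$ into $m$ equal intervals, and let $[u,v]$ be one of them, with midpoint $c$. The quantity $f(u)+f(v)-2f(c)$ is the expectation under $Q$ of a nonnegative tent function of $e^Y$. This function is at least $1/4m$ on the middle half of $[u,v]$. The logarithm of that half is an interval of length at least $1/4m$, so it contains at least $2^k/16m$ values of $Y$. Hence
$$f(u)+f(v)-2f(c)\ge\frac1{64e\,m^2}>8\eta .$$

If $\mu$ has fewer than $m$ atoms, then $\delta_\mu$ is linear in $s$ on one of the $m$ intervals. The guarantee places it within $\eta+\beta\le2\eta$ of $f$. This forces $f(u)+f(v)-2f(c)\le8\eta$ on that interval, a contradiction. ∎
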